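# Stabilization under Unknown Clock Offsets by Detuning the Sensor and Controller Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant whose controller and sensor are driven by clocks with known periods $h$ and $h_s$. The offset between the clocks is unknown, and the controller reads the latest sample without a time-stamp. We first treat plants of any order with $h/h_s$ irrational. Whenever such a plant can be stabilized with a known offset, one finite-dimensional linear periodic controller stabilizes it for all offsets. For a first-order plant with pole $a>0$, we then settle all pairs of periods: a linear controller that works for all offsets exists if and only if $\sinh(a\max\{h,h_s\})\sinh(a\gcd(h,h_s)/2)<1$, where the gcd is zero for an irrational ratio. Finally, for $h/h_s=3/2,5/2,\dots$, this bound is attained by time-invariant controllers, which then tolerate twice the offset range that is possible at integer ratios.

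## 1. Introduction

The sensor and the controller of a networked loop usually keep time with separate clocks, whose offset is known only approximately. Wakaiki, Okano, and Hespanha [1] showed that this uncertainty sets a hard limit on linear control. Take a first-order plant with pole $a>0$, an input that is updated with period $h$, and a closed interval of constant offsets that surrounds zero and lies in $(-h,h)$. A linear time-invariant (LTI) controller can handle all these offsets if and only if the length of the interval is less than
$$
L(h):=\frac2a\log\frac{e^{ah}+1}{e^{ah}-1}. \tag{1}
$$
If the offset may change arbitrarily between samples, first-order plants obey a limit that applies even to nonlinear controllers [2].

In [1] the two clocks have the same frequency, on the grounds that frequencies can be synchronized. We ask whether this is the right way to set them. We give the sensor its own period $h_s$, leave the offset completely unknown, and look for the ratios $h/h_s$ at which a linear controller can stabilize the plant. Three features of this question put it outside the reach of existing methods.

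*No time-invariant model:* The age of the latest sample follows a rotation of a circle. For an irrational ratio the loop is not even periodic, so neither lifting nor the interpolation approach of [1] applies.

*Discontinuous dependence on the offset:* A small change of the offset can move a sample across an update instant. The number of such discontinuities grows with the horizon.

*Fixed rates:* Linear periodic controllers can have very large robustness margins when they may sample fast [3], [4]. Here both periods are given, and the plant may grow by an arbitrarily large factor between two samples.

Our first result is that an irrational ratio removes the limitation altogether. For any order and any number of inputs and outputs, a linear periodic controller then stabilizes the plant for all offsets, under exactly the conditions that are needed when the offset is known. Our second result gives the exact condition for first-order plants at every ratio:
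$$
\gcd(h,h_s)<L(\max\{h,h_s\}).
$$
Although the offset ranges over an interval of length $h_s$, only the common divisor of the periods counts against the bound (1). In particular, only finitely many sensor periods $h_s\le h$ fail. Our third result is that LTI controllers attain this bound for $h/h_s=3/2,5/2,\dots$.

Samplers and holds with incommensurate rates were studied in [5], [6], where the optimal controllers are computed from the relative position of the sampling and update instants. Uncertain timing is treated in [7], [8], which give sufficient conditions for stability. We borrow three ideas. The use of periodic controllers against parametric uncertainty goes back to [9], and probing the plant in order to evaluate a polynomial in an unknown parameter is the method of [3], [4]. Our lower bound adapts the classical Chebyshev argument for iterative methods [10]; its integer-ratio case is close to a theorem in [11] on the gain margin of periodic controllers. Lastly, the fact that two detuned clocks resolve times much shorter than either period is the vernier principle; see, e.g., [12].

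Section 2 formulates the problem, and Section 3 reduces controller design to a finite-horizon computation. Section 4 treats irrational ratios. Section 5 gives the exact bound for first-order plants and compares it with what LTI controllers achieve.

*Notation and definitions:* We write $\{t\}=t-\lfloor t\rfloor$, and $[j]_q\in\{0,\dots,q-1\}$ is the residue of $j$ modulo $q$. The indicator of a set $J$ is $1_J$. If $h=pd$ and $h_s=qd$ with coprime positive integers $p,q$, then $\gcd(h,h_s):=d$. If $h/h_s$ is irrational, then $\gcd(h,h_s):=0$. Norms are Euclidean. As in [1], the variable $z$ of a transfer function denotes the unit delay, and $\mathcal{RH}^\infty$ is the set of real-rational functions without poles in $|z|\le1$.

## 2. Problem Statement

The plant is
$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(t)\in\mathbb R^n .
$$
A zero-order hold sets $u(t)=u_k$ on $[t_k,t_{k+1})$, where $t_k=kh$. Hence $x_k:=x(t_k)$ satisfies
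$$
x_{k+1}=\Lambda x_k+\Gamma u_k,\qquad \Lambda:=e^{Ah},\quad \Gamma:=\int_0^he^{At}B\,dt .
$$
The sensor samples $y$ at the times $jh_s-\Delta$ $(j\in\mathbb Z)$, where the offset $\Delta\in[0,h_s)$ is an unknown constant. At time $t_k$ the controller reads the latest sample,
$$
y_k=Cx(t_k-\tau_k),\qquad \tau_k:=(\Delta+kh)\bmod h_s\in[0,h_s).
$$
We call $\tau_k$ the *age* of the reading. Fix an integer $\nu>h_s/h$. Then $\xi_k:=(x_k,u_{k-1},\dots,u_{k-\nu})$ and $\tau_k$ determine $y_k$.

A *linear controller* is a finite-dimensional system
$$
\zeta_{k+1}=A^c_k\zeta_k+B^c_ky_k,\qquad u_k=C^c_k\zeta_k+D^c_ky_k,
$$
whose matrices do not depend on $\Delta$. It is *periodic* or *LTI* if they are periodic or constant in $k$. It *stabilizes the plant for all offsets* if there are $M,\omega>0$ such that
$$
\|(\xi_k,\zeta_k)\|\le Me^{-\omega k}\|(\xi_0,\zeta_0)\|
$$
for all $k\ge0$, all initial states, and all $\Delta\in[0,h_s)$. The state $x(t)$ then also decays exponentially between updates.

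**Problem 2.1.** Given the plant, find the periods $(h,h_s)$ for which some linear controller stabilizes it for all offsets.

**Remark 2.2.** If $h/h_s$ is an integer, then $\tau_k\equiv\Delta$. For $C=I$, giving $y_k$ the time-stamp $t_k-h_s/2$ yields the model of [1], with a constant offset in $[-h_s/2,h_s/2)$. The estimate used there is an invertible multiple of $y_k$ plus a multiple of $u_{k-1}$, so it can be formed inside our controller.

## 3. Reduction to a Finite-horizon Computation

### 3.1 Finite-horizon laws and their basic properties

An *$N$-step law*, where $N>\nu$, is a rule
$$
u_k=\sum_{l=\nu}^{k}K_{kl}\,y_l\qquad(0\le k<N)
$$
with gains independent of $\Delta$. It uses only samples taken after time $0$, so
$$
x_N=\Phi(\Delta)x_0 .
$$
The matrix $\Phi$ is a continuous function of the ages $\tau_\nu,\dots,\tau_{N-1}\in[0,\nu h]$, and is therefore bounded. Running one law after another, or appending steps with zero input, again gives a law. We call a law *contractive* if $\sup_\Delta\|\Phi(\Delta)\|<1$.

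**Lemma 3.1.** *Repeating a contractive law gives a periodic controller that stabilizes the plant for all offsets. If $h/h_s$ is irrational, the same controller does so for every sensor period sufficiently close to $h_s$.*

*Proof.* Let $\zeta_k$ store the last $N$ readings. We have $x_{(i+1)N}=\Phi(\tau_{iN})x_{iN}$, so $x_{iN}$ decays exponentially, uniformly in $\Delta$. On $[t_{iN},t_{(i+1)N})$ the state and the input are bounded by a constant times $\|x_{iN}\|$. The stored readings therefore decay as well, which proves the first claim.

For the second claim write $\Delta=\vartheta h_s$ with $\vartheta\in[0,1)$. The sample read at $t_k$ has index $\lfloor\vartheta+kh/h_s\rfloor$. For $k<N$, these indices change only when $\vartheta$ crosses one of the points $\{-kh/h_s\}$, $1\le k<N$. The points are distinct and nonzero. A small change of $h_s$ thus moves them slightly, keeps their order, and keeps the integers $\lfloor kh/h_s\rfloor$. Hence every offset for the new period produces the same indices as a nearby offset for the old period, and the two sequences of ages are uniformly close. By uniform continuity of $\Phi$, the law remains contractive. $\square$

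### 3.2 Programs that probe the plant

Let $\mathcal X_+$ be the spectral subspace of $A$ for the eigenvalues with nonnegative real part. In this subsection $(\Lambda,\Gamma)$ is stabilizable. Every vector of $\mathcal X_+$ can then be reached from the origin in $n$ steps, by inputs that depend linearly on the vector.

Let $\mathcal W\subset\mathcal V\subset\mathcal X_+$ be $A$-invariant subspaces with $C\mathcal W=0$. For a single sensor, only $\mathcal V=\mathcal X_+$ and $\mathcal W=0$ will be needed. Identify $\mathcal V/\mathcal W$ with the orthogonal complement $\mathcal E$ of $\mathcal W$ in $\mathcal V$, and mark the maps induced on it by a bar. Choose the time unit so that $h_s=1$, and set
$$
r:=2n+\nu,\qquad\beta:=rh,\qquad\theta_i:=\{\theta+i\beta\}\quad(\theta\in[0,1)).
$$

A *program* tries to find an unknown $\bar x\in\mathcal E$ without knowing the *phase* $\theta$. It has *slots* $i=0,\dots,S-1$, and in each slot it does at most one of the following:

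- it *listens*, and stores $\bar Ce^{\bar A(i\beta-\theta_i)}\bar x$;
- it *probes* with a vector $w\in\mathcal E$ that is a linear function of the stored data, and stores $\bar Ce^{-\bar A\theta_i}w$.

Its output $\hat x\in\mathcal E$ is a linear function of the stored data. None of these linear functions may depend on $\theta$. Thus $\hat x=F(\theta)\bar x$ for a bounded matrix function $F$.

**Lemma 3.2.** *For every program with $S\ge1$ slots and every $\epsilon>0$, there is a law with $N=Sr+n$ steps such that, for all $\Delta$,*
$$
(\Phi(\Delta)-\Lambda^N)\mathbb R^n\subset\mathcal V,\qquad(\Phi(\Delta)-\Lambda^N)\mathcal W=0, \tag{2}
$$
$$
\|\bar\Phi(\Delta)\|\le e^{\|A\|hN}\big(\|I-F(\theta)\|+\epsilon\big),\qquad\theta:=\{\Delta+(n+\nu)h\}. \tag{3}
$$

*Proof.* Split the state into the free response $e^{At}x_0$ and the forced response. Slot $i$ occupies the steps $ir,\dots,ir+r-1$. It uses only the reading at step $ir+n+\nu$, whose age is $\theta_i$. The forced response will be zero at the start of every slot.

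To listen, or to skip a slot, apply zero input. To probe with $w$, fix a small $\epsilon'>0$ and proceed in three stages. Steer the forced response to $\Lambda^{-\nu}w/\epsilon'$ in $n$ steps, apply zero input for $\nu$ steps, and steer the forced response back to zero in $n$ steps. Store $\epsilon'$ times the reading. After the last slot, steer the forced response to $-\Lambda^{N-n-\nu}\hat x$ in $n$ steps. Then
$$
x_N=\Lambda^Nx_0-\Lambda^{N-n-\nu}\hat x .
$$
We always have $\hat x\in\mathcal V$, and all stored data vanish if $x_0\in\mathcal W$. This gives (2).

Now let $x_0\in\mathcal V$, and let $\bar x$ be the class of $\Lambda^{n+\nu}x_0$. Listening stores exactly the value in the definition of a program. The sample read in a probe is taken during the $\nu$ steps of zero input, so the probe stores
$$
\bar Ce^{-\bar A\theta_i}w+\epsilon'\bar Ce^{\bar A(i\beta-\theta_i)}\bar x .
$$
Hence $\hat x=(F(\theta)+O(\epsilon'))\bar x$ uniformly in $\theta$, and (3) holds for small $\epsilon'$. $\square$

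## 4. Controller Design for Incommensurate Periods

### 4.1 Main result for general plants

**Theorem 4.1.** *Let $h/h_s$ be irrational. The following are equivalent.*

*(a) A periodic linear controller stabilizes the plant for all offsets.*

*(b) For some known offset, there is a feedback $u_k=\kappa_k(y_0,\dots,y_k)$, not necessarily linear, that achieves $x_k\to0$ from every initial state.*

*(c) $(\Lambda,\Gamma)$ is stabilizable and $(e^{Ah_s},C)$ is detectable.*

*The controller in (a) can be chosen to work also for all sensor periods in a neighborhood of $h_s$.*

The mechanism is as follows. In $O(D)$ steps the controller can sort its data according to the phase, with resolution $1/D$. In $O(D)$ further steps it can apply a different polynomial of degree $D-1$ to each sorted piece. The remaining error is of order $(c/D)^D$, which outweighs any exponential growth of the plant. The outcome is the next proposition.

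**Proposition 4.2.** *Let $h/h_s$ be irrational and $(\Lambda,\Gamma)$ stabilizable. Let $\mathcal V,\mathcal W$ be as in Section 3.2, with $(e^{\bar Ah_s},\bar C)$ observable. For every $\omega>0$ and all sufficiently large $N$, there is an $N$-step law that satisfies (2) and $\|\bar\Phi(\Delta)\|\le e^{-\omega N}$ for all $\Delta$.*

### 4.2 Proofs of Proposition 4.2 and Theorem 4.1

Lemmas 4.3–4.6 concern programs only. We work under the hypotheses of Proposition 4.2 with $h_s=1$ and $\mathcal E\neq0$, and we drop the bars in these lemmas. Thus $\beta$ is irrational, $(e^A,C)$ is observable, and all eigenvalues of $A$ have nonnegative real part.

First we recover the state, up to a time shift, on a short interval of phases.

**Lemma 4.3.** *There are $\delta\in(0,1)$ and a program whose output equals $e^{-A\theta}x$ for $\theta\in[0,\delta)$.*

*Proof.* Suppose that $Ce^{A\lfloor i\beta\rfloor}x=0$ for all $i\ge0$. Each component of $Ce^{Aj}x$ $(j\ge0)$ is a linear recurrence sequence. By the Skolem–Mahler–Lech theorem [13, Ch. 2], its zero set differs by a finite set from a union of residue classes modulo some $m$. Since $\beta/m$ is irrational, $\lfloor i\beta\rfloor$ takes infinitely many values in every class. Hence $Ce^{Aj}x=0$ for all large $j$, and observability gives $x=0$.

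Consequently, finitely many of the matrices $Ce^{A\lfloor i\beta\rfloor}$ stack to a left-invertible matrix. Listening in slot $i$ yields $Ce^{A\lfloor\theta+i\beta\rfloor}e^{-A\theta}x$. For small $\theta\ge0$ we have $\lfloor\theta+i\beta\rfloor=\lfloor i\beta\rfloor$ in these finitely many slots, so a left inverse returns $e^{-A\theta}x$. $\square$

It remains to multiply by $e^{A\theta}$. The building block for this is a routine that we call a *gate*.

**Lemma 4.4.** *Let $\sigma$ be an eigenvalue of $A$ with $\alpha:=2\operatorname{Re}\sigma>0$. There are an integer $K$, an interval $J=[\kappa,\kappa+\ell)$ with $0<\kappa<\kappa+\ell<1$ and $\ell<1/2$, and a routine of $K$ slots with the following property. Started in any slot $i$, it multiplies a stored real number $\eta$ by $1_J(\theta_i)e^{-\alpha\theta_i}$.*

*Proof.* It suffices to start in slot $0$. Let $v$ be an eigenvector for $\sigma$. By observability we may scale $v$ so that some component of $Cv$ equals $1$. For a complex number $s$ formed from the stored data, probing with $\operatorname{Re}(sv)$ in slot $i$ then yields $\operatorname{Re}(se^{-\sigma\theta_i})$.

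For $i\ge1$ let $\kappa_i:=\{-i\beta\}$. Then $\theta_i=\theta-\kappa_i+1$ for $\theta<\kappa_i$, and $\theta_i=\theta-\kappa_i$ otherwise. Replacing $s$ by $se^{-\sigma\kappa_i}$, we see that slot $i$ can perform the map
$$
s\mapsto\operatorname{Re}\big(s\,\mu_i(\theta)e^{-\sigma\theta}\big),\qquad
\mu_i(\theta):=\begin{cases}e^{-\sigma}&\theta<\kappa_i\\ 1&\theta\ge\kappa_i.\end{cases}
$$
The points $\kappa_i$ are distinct and dense in $(0,1)$. Choose $m>3$ with $\kappa_m>\kappa_3$ so close to $\kappa_3$ that $J:=[\kappa_3,\kappa_m)$ has length less than $1/2$ and contains neither $\kappa_1$ nor $\kappa_2$.

On $J$, the functions $\mu_1$ and $\mu_2$ are known nonzero constants. Slots $1$ and $2$ can therefore produce two numbers that equal the real and imaginary parts of $\eta e^{-\sigma\theta}$ whenever $\theta\in J$. From them form a complex number $s$ that equals $\eta\,\overline{e^{-\sigma\theta}}/(e^{-\sigma}-1)$ for $\theta\in J$. Use this $s$ in slots $m$ and $3$, and subtract the results. Since $\mu_m-\mu_3=(e^{-\sigma}-1)1_J$, the difference is
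$$
\operatorname{Re}\big(s(\mu_m-\mu_3)e^{-\sigma\theta}\big)=1_J(\theta)e^{-\alpha\theta}\eta
$$
for every $\theta\in[0,1)$. Take $K=m+1$. $\square$

**Lemma 4.5.** *Assume that $A$ has an eigenvalue with positive real part, and let $\varepsilon\in(0,1)$. There is an infinite set $\mathcal D$ of positive integers such that every entire function $f$, real on $\mathbb R$, has a constant $c$ with the following property. For each $D\in\mathcal D$ and each starting slot, some routine of at most $cD$ slots multiplies a stored number $\eta$ by a function $\tilde f(\theta)$ with*
$$
|\tilde f-f|\le(c/D)^D\ \text{ on }\mathcal G,\qquad\tilde f=0\ \text{ on }[0,1)\setminus\mathcal G,
$$
*where $\mathcal G$ is a finite union of intervals of total length at least $1-\varepsilon$.*

*Proof.* From the starting slot on, divide the slots into groups of $K$, each of which can run one gate. Gate $l$ multiplies by a function $\phi_l(\theta)$ that vanishes outside an arc $J_l\subset\mathbb R/\mathbb Z$ of length $\ell$, and $J_{l+1}=J_l-K\beta$. Put $g:=e^{-\alpha\theta}$. On any subinterval of $[0,1)$ contained in $J_l$, the function $\phi_l$ is a positive constant times $g$.

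We use two properties of the irrational number $K\beta$.

1. There is $M_0$ such that any $M_0$ consecutive arcs $J_l$ cover the circle. This follows from density and compactness.
2. For infinitely many integers $Q$, the left endpoints of any $Q$ consecutive arcs meet every open arc of length $3/Q$, and so do the right endpoints. Indeed, by Dirichlet's theorem $|K\beta-P/Q|<1/Q^2$ for infinitely many reduced fractions $P/Q$. Every point of a grid of spacing $1/Q$ is then at distance less than $1/Q$ from one of these endpoints.

For $Q$ as in property 2, set
$$
R_0:=\lceil4M_0/\varepsilon\rceil,\qquad D:=\lfloor\varepsilon Q/(12R_0)\rfloor,\qquad R:=R_0D .
$$
Let $\mathcal D$ consist of the resulting values of $D$ for which $R>1/\ell$. Divide $[0,1)$ into the cells $I_j:=[j/R,(j+1)/R)$. The routine uses $2Q+M_0D=O(D)$ gates.

*Step 1: Sorting.* For each $j$, choose one of the first $Q$ gates whose arc begins in $(j/R,\,j/R+3/Q)$. Also choose one of the next $Q$ gates whose arc ends in $((j+1)/R-3/Q,\,(j+1)/R)$. Different cells receive different gates. Since $6/Q<1/R<\ell<1/2$, the two arcs intersect in a single interval $I_j'\subset I_j$, of length at least $1/R-6/Q$. Passing $\eta$ through both gates and rescaling gives the stored number
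$$
\eta_j=1_{I_j'}(\theta)\,g^2\eta .
$$

*Step 2: Evaluation.* Renumber the next $M_0D$ gates as $1,\dots,M_0D$, and use them to run Horner's scheme
$$
w_0=0,\qquad w_l=(1+\phi_l(\theta))\,w_{l-1}+\sum_jb_{lj}\eta_j,
$$
with real constants $b_{lj}$. The output is $w_{M_0D}$.

Call $j$ *good* if $I_j$ contains no endpoint of these $M_0D$ arcs, and set $b_{lj}=0$ for all other $j$. Let $\mathcal G$ be the union of the intervals $I_j'$ with $j$ good. The output vanishes outside $\mathcal G$, and the complement of $\mathcal G$ has length at most
$$
6R/Q+2M_0D/R\le\varepsilon .
$$

Fix a good $j$. On $I_j'$ the output is
$$
g^2\eta\sum_l b_{lj}\prod_{l'>l}(1+\phi_{l'}).
$$
There each factor is either $1$ or a polynomial of degree one in $g$. By property 1, at least $D$ factors are of the second kind. The products thus include polynomials of every degree $0,\dots,D-1$. Hence the sum can be made equal to any real polynomial of degree less than $D$, independently for each good $j$.

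*Step 3: Approximation.* The function $\Psi(g):=g^{-2}f(-\alpha^{-1}\log g)$ is holomorphic for $\operatorname{Re}g>0$. By Cauchy's estimates, $|\Psi^{(D)}|/D!\le c_1^D$ on $[e^{-\alpha},1]$, with $c_1$ independent of $D\geq1$. On $I_j$ the variable $g$ ranges over an interval of length at most $\alpha/R$. Take for the sum in Step 2 the Taylor polynomial of $\Psi$ of degree $D-1$ at a point of that interval. Then $|\tilde f-f|\le(c_1\alpha/R)^D\le(c_1\alpha/D)^D$ on $I_j'$. $\square$

**Lemma 4.6.** *For every $\Omega>0$ there are a program with $S\ge1$ slots and a step function $\varphi:[0,1)\to\mathbb R$ such that*
$$
\|I-F(\theta)\|\le e^{\varphi(\theta)}\quad\text{for all }\theta,\qquad\int_0^1\varphi(\theta)\,d\theta\le-\Omega S .
$$

*Proof.* Begin with the program of Lemma 4.3.

Suppose first that $A$ has an eigenvalue with positive real part. Apply Lemma 4.5, with $\varepsilon=\delta/(2n^2)$, to the entries of $e^{A\theta}$ one after another. This multiplies the output of Lemma 4.3 by an approximation of $e^{A\theta}$. There are constants $c,c'$, independent of $D\in\mathcal D$, such that $S\le c'D$ and $\|I-F\|\le c'$ everywhere. Moreover, $\|I-F\|\le c'(c/D)^D$ on the intersection of $[0,\delta)$ with the sets $\mathcal G$ of all the entries. This intersection is a finite union of intervals of total length at least $\delta/2$. For $D>c$ we obtain a step function with
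$$
\int_0^1\varphi\le\log c'-\frac\delta2D\log\frac Dc .
$$
The right-hand side is less than $-\Omega c'D$ for large $D\in\mathcal D$.

Suppose next that all eigenvalues are on the imaginary axis. Then $\det e^{-A\theta}=1$, so the entries of $e^{A\theta}$ are polynomials in those of $e^{-A\theta}$. If $\theta<1-\{i\beta\}$, probing in slot $i$ with $e^{A(j+\{i\beta\})}w$ yields $Ce^{Aj}e^{-A\theta}w$. By observability, $n$ such slots with $j=0,\dots,n-1$ compute $e^{-A\theta}w$ for a stored vector $w$. Thus, for small $\theta$, finitely many slots multiply a stored number by any entry of $e^{-A\theta}$, and hence by any polynomial in these entries. We obtain a program with $F(\theta)=I$ on an interval $[0,\delta')$. On this interval $\varphi$ can be taken as negative as needed. $\square$

*Proof of Proposition 4.2.* Take the program of Lemma 4.6, and apply Lemma 3.2 with $\epsilon=\min e^{\varphi}$. This gives a law with $N_0=Sr+n\le2Sr$ steps and
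$$
\|\bar\Phi(\Delta)\|\le2e^{\|A\|hN_0+\varphi(\theta)} .
$$
Repeat it $m$ times. The successive phases are $\{\theta+lN_0h\}$, and $N_0h$ is irrational. The averages of a step function along an irrational rotation converge to its integral, uniformly in the starting point [14, Ch. 1]. Hence the repeated law satisfies, uniformly in $\Delta$,
$$
\frac1{mN_0}\log\|\bar\Phi(\Delta)\|\le\|A\|h+\log2-\frac\Omega{2r}+o(1)\qquad(m\to\infty).
$$
Choose $\Omega$ so that the constant on the right is less than $-\omega$. Appending fewer than $N_0$ steps of zero input gives the bound for every large $N$. Finally, (2) is preserved when laws are concatenated, because $\mathcal V$ and $\mathcal W$ are $\Lambda$-invariant. $\blacksquare$

*Proof of Theorem 4.1.* Clearly (a) implies (b).

Assume (b). A mode of $\Lambda$ of modulus at least one that is unaffected by the input would not decay, so $(\Lambda,\Gamma)$ is stabilizable. If $(e^{Ah_s},C)$ were not detectable, some nonzero $x^*\in\mathcal X_+$ would satisfy $Ce^{Ajh_s}x^*=0$ for all $j\ge0$. With zero past inputs, the initial states $0$ and $e^{A\Delta}x^*$ would produce the same readings and hence the same inputs. Their difference $\Lambda^ke^{A\Delta}x^*$ does not tend to zero, a contradiction. Thus (c) holds.

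Assume (c). Apply Proposition 4.2 with $\mathcal V=\mathcal X_+$ and $\mathcal W=0$. By (2), $\Phi(\Delta)$ preserves $\mathcal X_+$ and acts on $\mathbb R^n/\mathcal X_+$ as $\Lambda^N$. For large $N$, it is therefore block triangular with diagonal blocks of norm at most $1/2$. It is also bounded in $\Delta$. A product of $m$ such matrices has norm $O(m2^{-m})$, so sufficiently many repetitions form a contractive law. Lemma 3.1 gives (a) and the last assertion. $\blacksquare$

### 4.3 Extension to several sensors

Suppose that sensor $i=1,\dots,n_s$ samples $C_ix$ with its own period $h_i$ and its own unknown offset $\Delta_i\in[0,h_i)$. The controller reads the latest sample of each sensor. Let $C$ be the stack of the $C_i$, and take $\nu>\max_ih_i/h$.

A period $T$ is *non-pathological* if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\sqrt{-1}/T$. Discretization with such a period preserves stabilizability and observability [15, Ch. 3].

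**Corollary 4.7.** *Let $(A,B)$ be stabilizable and $(A,C)$ detectable. Let $h,h_1,\dots,h_{n_s}$ be non-pathological, with every $h/h_i$ irrational. Then one periodic linear controller stabilizes the plant for all offsets $(\Delta_1,\dots,\Delta_{n_s})$.*

*Proof.* Set $\mathcal V_0:=\mathcal X_+$ and
$$
\mathcal V_i:=\{x\in\mathcal V_{i-1}:C_ie^{At}x=0\text{ for all }t\}.
$$
These subspaces are $A$-invariant, and $\mathcal V_{n_s}=0$ by detectability. The pair induced by $(A,C_i)$ on $\mathcal V_{i-1}/\mathcal V_i$ is observable, and so is its discretization with period $h_i$.

Apply Proposition 4.2 to sensor $i$ with $(\mathcal V,\mathcal W)=(\mathcal V_{i-1},\mathcal V_i)$, using $\omega>n_s\|A\|h$ and a common large $N$. By (2), the $i$th law preserves every $\mathcal V_l$. It acts as $\Lambda^N$ on $\mathbb R^n/\mathcal V_0$ and on $\mathcal V_{l-1}/\mathcal V_l$ for $l\ne i$. Running the $n_s$ laws in turn therefore gives a bounded block triangular matrix whose diagonal blocks have norm at most $1/2$, for all offsets. Sufficiently many repetitions are contractive, and the first part of Lemma 3.1 applies without change. $\square$

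No relation among the sensor periods is required. For instance, they may all be equal.

## 5. Exact Bound on the Periods for First-order Systems

We now consider $\dot x=ax+bu$, $y=x$, with $a>0$ and $b\ne0$. After scaling the input we may assume $b=a$. Put
$$
\lambda:=e^{ah},\qquad H:=\max\{h,h_s\},\qquad d:=\gcd(h,h_s).
$$

### 5.1 Main result for scalar plants

**Theorem 5.1.** *A linear controller that stabilizes the scalar plant for all offsets exists if and only if*
$$
d<L(H),\qquad\text{equivalently,}\qquad\sinh(aH)\sinh(ad/2)<1 . \tag{4}
$$
*In that case it can be chosen periodic.*

The proof is in Section 5.2. If $h_s=qh/p\le h$ in lowest terms, then $H=h$ and $d=h/p$. The failing ratios therefore form a Farey sequence.

**Corollary 5.2.** *Fix $a$ and $h$. The sensor periods $h_s\le h$ for which no linear controller stabilizes the plant for all offsets are exactly the numbers*
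$$
h_s=\frac qp\,h,\qquad p,q\in\mathbb Z,\quad1\le q\le p\le\frac h{L(h)} .
$$

**Example 5.3.** Let $a=1$ and $h=2$, so that $L(h)\approx0.545$ and $h/L(h)\approx3.67$. The sensor periods $2/3$, $1$, $4/3$, and $2$ fail, and every other period in $(0,2]$ works. Thus a faster sensor can be worse than a slower one.

### 5.2 Proof of Theorem 5.1

For $d=0$ the claim follows from Theorem 4.1. Let $h=pd$ and $h_s=qd$ with $p,q$ coprime, and set
$$
\gamma:=e^{-ad},\qquad\rho:=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}=\tanh\frac{ad}4 .
$$
For $s,t>0$, the inequality $e^s<\coth(t/2)$ is equivalent to the symmetric inequality $\sinh s\sinh t<1$. Hence both forms of (4) are equivalent to $e^{aH}\rho<1$.

We use the extremal property of Chebyshev polynomials [10, Sec. 6.11]. Over real polynomials $P$ with $\deg P\le D$ and $P(0)=1$,
$$
\min_P\max_{\gamma\le g\le1}|P(g)|=\frac{2\rho^D}{1+\rho^{2D}}\in[\rho^D,2\rho^D]. \tag{5}
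$$

Write $\Delta=jd+\Delta'$ with $j\in\{0,\dots,q-1\}$ and $\Delta'\in[0,d)$, and put $g:=e^{-a\Delta'}\in(\gamma,1]$. Then $\tau_k=\Delta'+d[j+kp]_q$. Call $k$ *fresh* if $\tau_k<h$. This means $[j+kp]_q<p$, so it does not depend on $g$.

If $h_s\le h$, every index is fresh. Otherwise there is one fresh index per sample. In both cases, the number of fresh indices among $N$ consecutive ones differs from $Nh/H$ by at most one.

Since $x+u$ grows like $e^{at}$ while $u$ is constant, we have
$$
x_{k+1}=\lambda x_k+(\lambda-1)u_k,\qquad
y_k=\begin{cases}g\,\gamma^{[j+kp]_q}(x_k+u_{k-1})-u_{k-1}&k\text{ fresh}\\ y_{k-1}&\text{otherwise.}\end{cases} \tag{6}
$$

*Necessity.* Fix $j$. Take $x_0=1$, zero past inputs, and $\zeta_0=0$, so that $y_0=g\gamma^j$. By (6) and the linearity of the controller, all signals are polynomials in $g$. Their maximal degree increases only at fresh indices, and then by at most one. Hence $\deg x_N\le Nh/H+2$.

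At $g=0$, induction gives $y_k=u_k=0$ for all $k$, and so $x_N=\lambda^N$. By (5),
$$
\sup_{\gamma<g\le1}|x_N|\ge\lambda^N\rho^{Nh/H+2}=\rho^2\big(e^{aH}\rho\big)^{Nh/H}.
$$
Stabilization for all offsets therefore requires $e^{aH}\rho<1$.

*Sufficiency.* We construct an $N$-step law that applies a Chebyshev polynomial for all $q$ values of $j$ at once.

Let $k_0:=\nu+q$, and set $u_k=0$ for $k<k_0$. For $\nu\le k<k_0$ we have $\lambda^{-k}y_k=g\gamma^{[j+kp]_q}x_0$. Since $p$ and $q$ are coprime, these readings provide all the numbers
$$
Y_i:=g\gamma^{[j+i]_q}x_0\qquad(i\in\mathbb Z/q\mathbb Z).
$$
The controller can thus form
$$
\eta_i:=\frac{Y_{-i}-\gamma Y_{-i-1}}{1-\gamma^q}=\begin{cases}gx_0&i=j\\0&i\ne j.\end{cases}
$$
For $k_0\le k<N$, apply
$$
u_k=y_k+\sum_{i=0}^{q-1}b_{ki}\eta_i .
$$

Fix $j$ and take $x_0=1$. By superposition,
$$
x_N=P(g)+\sum_{k=k_0}^{N-1}b_{kj}\,g\,Q_k(g). \tag{7}
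$$
Here $P$ is the value of $x_N$ when all $b_{ki}$ vanish, and $P(0)=\lambda^N$ as above. The polynomial $Q_k$ is the value of $x_N$ when the loop $u=y$ starts at rest and a unit pulse is added to $u_k$.

We determine the degrees of these polynomials. Suppose that $u=y$ from index $l$ on and that $\deg y_l=i>\deg x_l$. Let $l'$ be the next fresh index or $N$, whichever comes first. The input equals $y_l$ until $l'$, so
$$
x_{l'}+u_{l'-1}=\lambda^{l'-l}(x_l+y_l),\qquad x_{l'}=\lambda^{l'-l}x_l+(\lambda^{l'-l}-1)y_l .
$$
Hence $\deg x_{l'}=i$, and $\deg y_{l'}=i+1$ if $l'$ is fresh.

Let $m_k$ be the number of fresh indices strictly between $k$ and $N$. For $P$, the induction starts at $l=k_0$ with $i=1$, and gives $\deg P=D:=m_{k_0}+1$. For $Q_k$, it starts with $i=1$ at the first fresh $l>k$, where $x_l$ and $x_l+u_{l-1}$ are positive constants. If there is no such $l<N$, then $Q_k$ is a positive constant. In both cases $\deg Q_k=m_k$.

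The polynomials $gQ_k$ thus have every degree $1,\dots,D$, and they span the polynomials of degree at most $D$ that vanish at $0$. By (7), $x_N$ can be made equal to any polynomial of degree at most $D$ with value $\lambda^N$ at $0$. Different values of $j$ involve different coefficients $b_{kj}$, so this can be done for all $j$ simultaneously.

Choose $\lambda^N$ times the minimizer in (5). Since $D\ge(N-k_0-1)h/H$, we obtain
$$
\sup_\Delta|\Phi(\Delta)|\le2\rho^{-(k_0+1)h/H}\big(e^{aH}\rho\big)^{Nh/H}.
$$
Under (4) the law is contractive for large $N$, and Lemma 3.1 completes the proof. $\blacksquare$

**Remark 5.4.** The necessity proof fixes $j$, so it remains valid if the controller matrices depend on $j$. The sample read at $t_k$ has index $\lfloor(j+kp)/q\rfloor$, which does not depend on $g$. Hence scheduling the gains of a linear controller by the sensor's time-stamps cannot improve on (4).

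### 5.3 Comparison with LTI controllers

If $h/h_s$ is an integer, (4) reads $h_s<L(h)$. By Remark 2.2 and [1, Sec. 5], LTI controllers attain this bound. They also attain (4) at the next simplest ratios, where it permits twice the offset range.

**Proposition 5.5.** *Let $h/h_s\in\{3/2,5/2,7/2,\dots\}$. An LTI controller that stabilizes the scalar plant for all offsets exists if and only if $h_s<2L(h)$.*

*Proof.* Here $d=h_s/2$ and $H=h$, so necessity follows from Theorem 5.1. Conversely, assume $\lambda\rho<1$.

Every index is fresh. Put $v_k:=x_k+u_k$, and let the controller form $\hat y_k:=(y_k+u_{k-1})/\lambda$. By (6),
$$
\hat y_{k+1}=\gamma v_k+w_k,\qquad w_k=\delta_kv_k,
$$
where $\delta_k$ alternates between $g-\gamma$ and $\gamma(g-1)$. For $w=0$, the transfer function from $u$ to $\hat y$ is
$$
P_0(z)=\frac{\gamma z(1-z)}{1-\lambda z}.
$$
Its realization with state $(x_k,\hat y_k)$ is stabilizable and detectable.

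For $\mu\in(0,1)$ define the odd function
$$
\psi(z):=\lambda\rho\,\frac{\lambda^2-\mu}{\lambda^2-1}\cdot\frac{z(1-z^2)}{1-\mu z^2}.
$$
Then $\psi(0)=\psi(1)=0$ and $\psi(1/\lambda)=\rho$. The last factor is bounded by $2/(1+\mu)$ on $|z|\le1$. Since $\lambda\rho<1$, we can fix $\mu$ so close to $1$ that $|\psi|<1$ there. Set
$$
T:=\frac{1-\rho^2}{\rho}\cdot\frac{\psi}{1-\psi^2},\qquad K:=\frac{T}{P_0(1-T)} .
$$
We have $T(0)=T(1)=0$ and $T(1/\lambda)=1$. Hence $K$ is causal, and $T$, $T/P_0$, and $P_0(1-T)$ belong to $\mathcal{RH}^\infty$. A minimal realization of $u=-K\hat y$ therefore makes the loop with $w=0$ internally stable. Its transfer function from $w$ to $v$ is $-T/\gamma$.

Now close the loop $w_k=\delta_kv_k$ and lift over two steps. Since $T$ is odd, the lifted transfer matrix from $w$ to $v$, evaluated at $z^2$, is
$$
-\frac{T(z)}\gamma\begin{bmatrix}0&z\\1/z&0\end{bmatrix}.
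$$
The two-step transition matrix is thus Schur stable if the return difference $1-\delta_0\delta_1T^2/\gamma^2$ has no zero in $|z|\le1$. Using $(1-\rho^2)^2/\rho^2=16\gamma/(1-\gamma)^2$, we find
$$
1-\frac{\delta_0\delta_1}{\gamma^2}T^2=\frac{\psi^4+(4t-2)\psi^2+1}{(1-\psi^2)^2},\qquad t:=\frac{4(g-\gamma)(1-g)}{(1-\gamma)^2}\in[0,1].
$$
Since $|4t-2|\le2$, the numerator vanishes only if $|\psi|=1$, which does not occur. The transition matrix is therefore Schur stable for both values of $j$ and every $g\in[\gamma,1]$. By compactness the decay is uniform. $\square$

In Example 5.3, an LTI controller thus succeeds with $h_s=0.8$, whereas every linear controller fails with the faster sensor $h_s=2/3$.

## 6. Concluding Remarks

The limit that an unknown clock offset places on linear stabilization comes from a rational relation between the two clocks. For an irrational ratio of the periods, every plant that can be stabilized with a known offset is stabilized for all offsets by one linear periodic controller. For first-order plants the limit is determined exactly by the greatest common divisor of the periods and the longer period.

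The periodic controllers above establish what is possible, but they may have long periods and very large gains. We have not quantified their sensitivity to noise or the size of the admissible neighborhood of $h_s$. Two further questions remain open: the exact bound for LTI controllers at other ratios, and the case in which the ratio is only known to lie in a prescribed interval.

## References

[1] M. Wakaiki, K. Okano, and J. P. Hespanha, "Stabilization of systems with asynchronous sensors and controllers," *Automatica*, vol. 81, 2017; arXiv:1601.07888.

[2] K. Okano, M. Wakaiki, G. Yang, and J. P. Hespanha, "Stabilization of networked control systems under clock offsets and quantization," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[3] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[4] D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Automat. Control*, vol. 50, 2005.

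[5] P. Voulgaris and B. Bamieh, "Control of asynchronous sampled-data systems," in *Proc. 32nd IEEE Conf. Decision and Control*, 1993, pp. 785–786.

[6] M. F. Sågfors and H. T. Toivonen, "$H_\infty$ and LQG control of asynchronous sampled-data systems," *Automatica*, vol. 33, 1997.

[7] M. Wakaiki, M. Ogura, and J. P. Hespanha, "Robust stability under asynchronous sensing and control," in *Proc. 55th IEEE Conf. Decision and Control*, 2016.

[8] M. Cantoni, C.-Y. Kao, and M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," arXiv:1912.10323, 2019.

[9] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[10] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[11] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

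[12] L. Antonucci, A. Bonvalet, X. Solinas, and M. Joffre, "Time delay distribution and laser stability in arbitrary detuning asynchronous optical sampling," arXiv:2604.14728, 2026.

[13] G. Everest, A. van der Poorten, I. Shparlinski, and T. Ward, *Recurrence Sequences*. American Mathematical Society, 2003.

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[15] T. Chen and B. A. Francis, *Optimal Sampled-Data Control Systems*. Springer, 1995.
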